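# Truthful Graphical Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical bandits with adversarial corruptions are motivated by pay-per-click advertising under click fraud. In that application the arms are bidders, and a truthful auction needs a *monotone* learner, under which an arm never loses traffic because its own rewards went up. We show that monotonicity is compatible with both side observations and robustness, at a subpolynomial cost. The feedback graphs have self-loops, may be directed and time-varying, and are revealed after each round. Given the horizon $T$ and a bound $\alpha$ on their independence numbers, our algorithm is exactly monotone on every fixed sequence of rewards and graphs. With $K$ arms, its pseudo-regret for adversarial rewards is $O(\Lambda\sqrt{\alpha T})$, where $\Lambda=e^{4\sqrt{\ln(K/\alpha)}}\ln^4(KT)$. For stochastic rewards with smallest positive gap $\Delta_{\min}$ and an unknown corruption budget $C$, its expected regret is at most $3C+O(\Lambda^2\alpha\ln T/\Delta_{\min})$. A known reduction turns it into an auction with the same regret that is truthful in expectation for every fixed sequence of clicks and graphs. The main idea is to maintain a fractional dominating set that depends on the estimated rewards in a Lipschitz way.

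## Introduction

In multi-armed bandits (MAB), a learner repeatedly plays one of $K$ arms and sees only the reward of that arm. Graphical bandits (GB, Mannor and Shamir 2011) add a feedback graph, so that playing an arm also reveals its neighbors. The regret then scales with the independence number $\alpha$ of the graph instead of $K$. Lu, Wang, and Zhang (2021) showed that this gain survives corruption. For stochastic rewards perturbed by a total amount $C$, their algorithm Elise has regret $O(\alpha\ln K\ln T+\alpha C)$, with the gaps suppressed. In their motivating example, the arms are ads, similar ads are neighbors, and the corruption is click fraud.

That example carries one more constraint. The reward of an ad is its click multiplied by the advertiser's value per click, and the platform knows this value only through a bid. Truthful bidding can be enforced if and only if an advertiser's expected number of clicks is nondecreasing in its bid (Myerson 1981; Archer and Tardos 2001). Under fraud the clicks need not follow any stochastic model, so this property is needed for every click sequence.

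Monotone algorithms exist for MAB, but side observations create a new difficulty. Efficient GB algorithms measure most arms by playing *other* arms, chosen according to their estimated rewards. Raising one arm's reward can change who measures whom across the whole graph. This alters the estimates of its competitors in no predictable direction. There are two easy ways out, and both are expensive. Ignoring the graph brings back the dependence on $K$, while exploring independently of the rewards gives regret of order $T^{2/3}$. This leaves the following question: *can a monotone learner keep the benefit of the feedback graph, and keep it under corruption?* To our knowledge, this was open even for uncorrupted stochastic rewards on a fixed graph.

We answer it affirmatively, up to powers of the factor
$$\Lambda=e^{4\sqrt{\ln(K/\alpha)}}\ln^4(KT),$$
which is $K^{o(1)}$ when $T$ is at most polynomial in $K$. We allow time-varying directed graphs with self-loops, revealed after each round. A single algorithm, given $T$ and $\alpha$, has the following properties.

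- For fixed rewards and graphs, the probability of playing any arm in any round is nondecreasing in each reward of that arm.
- For corrupted stochastic rewards, its expected regret is at most $3C+O(\Lambda^2\alpha\ln T/\Delta_{\min})$. It does not know $C$, and the optimal arm need not be unique.
- For adversarial rewards, its pseudo-regret is $O(\Lambda\sqrt{\alpha T})$.

The algorithm replaces the greedy independent sets of Elise with a ladder of exponential-weights distributions at increasing temperatures. Each rung tells the next colder one which arms are poorly observed. This covers the graph smoothly enough that two runs differing in a single reward can be coupled, and the effect on that arm's estimate then dominates all other effects until the horizon.

## Related Work

### Graphical Bandits with Adversarial Corruptions

The corruption model is due to Lykouris, Mirrokni, and Paes Leme (2018). Elise builds on the BARBAR algorithm of Gupta, Koren, and Talwar (2019). Its $\alpha C$ term has since been reduced to $O(C)$ in expectation, by regularization methods when the optimal arm is unique (Ito, Tsuchiya, and Honda 2022; Dann, Wei, and Zimmert 2023) and by soft elimination in general (Hu and Chen 2025). For adversarial rewards and time-varying graphs, $\tilde O(\sqrt{\alpha T})$ regret was obtained by Alon et al. (2017) and Kocák et al. (2014). These works do not address incentives. Their bounds are smaller than ours by factors of the type $\Lambda$.

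### Truthful Bandit Mechanisms

Deterministic truthful MAB mechanisms suffer $\Omega(T^{2/3})$ regret (Babaioff, Sharma, and Slivkins 2014; Devanur and Kakade 2009). Babaioff, Kleinberg, and Slivkins (2015) reduced truthfulness in expectation to monotonicity, and gave a monotone rule with square-root regret for stochastic MAB. Slivkins (2011) posed the design of monotone bandit algorithms as a problem in its own right. A recent preprint (arXiv:2612.32604) treats optimal monotone allocation for adversarial MAB, and we claim no improvement in that special case. Xu, Kumar, and Abernethy (2023) studied the robustness of truthful $\epsilon$-greedy mechanisms to click corruption. Monotonicity in each individual reward, the notion we use, was applied to repeated contracting by Collina, Gupta, and Roth (2024). We know of no result in this line whose regret is governed by an independence number.

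## Problem Setup

Let $K,T\ge2$. A feedback graph is a directed graph on $[K]$ containing all self-loops. Its independence number is computed after discarding loops and directions. The learner knows $K$, $T$, and a number $\alpha\in[1,K]$ that bounds the independence numbers of all the graphs. In round $t$:

1. An adversary, who knows everything that happened before round $t$, selects a graph $G_t$ and rewards $\tilde r_t\in[0,1]^K$.
2. The learner, seeing neither, selects an arm $I_t$.
3. The learner is shown $G_t$, and $\tilde r_t(a)$ for every $a$ with $I_t\in\psi_t(a)$. Here $\psi_t(a)\ni a$ is the set of in-neighbors of $a$ in $G_t$.

For adversarial rewards, we measure the pseudo-regret
$$\bar{\mathrm R}(T)=\max_{b\in[K]}\mathbb E\sum_{t=1}^T\big(\tilde r_t(b)-\tilde r_t(I_t)\big).$$

In the *corrupted stochastic setting*, a vector $r_t\in[0,1]^K$ with mean $\mu$ is drawn independently of the past and shown to the adversary before Step 1. For a constant $C$ unknown to the learner, the adversary satisfies $\sum_t\|\tilde r_t-r_t\|_\infty\le C$ almost surely. We write $\Delta(a)=\max_b\mu(b)-\mu(a)$ and $\mathrm R(T)=\sum_t\Delta(I_t)$. The smallest positive gap is $\Delta_{\min}$; if there is none, the regret is zero. A fixed undirected graph gives the model of Lu, Wang, and Zhang (2021).

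**Definition 1 (Monotonicity)** *Fix the graphs. For a fixed table $\tilde r\in[0,1]^{T\times K}$, let $q_t(a;\tilde r)=\Pr\{I_t=a\}$, where the probability is over the learner's randomness. An algorithm is monotone if, for all graphs, all rounds $s,t$ and all arms $a$, the function $q_t(a;\tilde r)$ is nondecreasing in the entry $\tilde r_s(a)$.*

**Definition 2 (Truthful Auction)** *Advertiser $a$ has a private value $v(a)\in(0,1]$ per recorded click and submits one bid in $(0,1]$ before round 1. Its utility is the value of the clicks recorded while it is displayed, minus its payment. An auction is ex-post truthful in expectation if bidding $v(a)$ maximizes expected utility for all fixed clicks, graphs and competing bids. Its regret is measured with rewards equal to value times click.*

## Algorithm

Elise plays each arm of a greedy independent set with probability proportional to its inverse squared estimated gap. Every arm is then observed often enough for its own gap. We keep this property, but remove two discontinuities: the choice of the independent set, and the indicator in the reward estimator.

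**Parameters.** Let
$$L=\lceil30\ln(KT)\rceil,\qquad \Gamma=4000L,\qquad d=1+\big\lfloor\sqrt{\ln(2K/\alpha)}\big\rfloor,\qquad n=L+d .$$
Then $L\ge42$ and $d\le L/10$. The rounds are divided into epochs $N\le t<2N$ for $N=1,2,4,\dots$, so there are at most $L$ epochs. In the epoch starting at $N$, set
$$H=\Gamma L^2e^{4d}\sqrt{\alpha N},\qquad z_m=24^mH,\qquad h_0=H/L,\qquad h_l=z_l\quad(1\le l\le n).$$
We call $h_l$ the temperature of rung $l$. Note that $LH=O(\Lambda\sqrt{\alpha N})$.

**Sampling.** The algorithm keeps cumulative loss estimates $X_t(a)$ and weights $\nu_{t,l}(a)$. It draws a rung and an arm $(J_t,I_t)$ from
$$p_{t,l}(a)=24^{-2l}\,\nu_{t,l}(a)\,e^{-g_t(a)/h_l},\qquad g_t(a)=X_t(a)-\lambda_t, \tag{1}$$
where $\lambda_t$ is the unique number for which $\sum_{l=0}^n\sum_ap_{t,l}(a)=1$. We write $p_t(a)=\sum_lp_{t,l}(a)$. The factors $24^{-2l}$ imitate the inverse-square allocations of BARBAR and Tsallis-INF (Zimmert and Seldin 2021).

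**Covering the graph.** Let
$$Q_{t,l}(a)=\frac{\Gamma}{h_l}+\sum_{k=l}^n\ \sum_{b\in\psi_t(a)}p_{t,k}(b). \tag{2}$$
This is the probability of observing $a$ from rung $l$ or above, plus an implicit exploration term in the style of Kocák et al. (2014). We keep $\nu_{t,0}\equiv1$ and $\nu_{t,n}\equiv1/K$. The other weights are reset to $1/K$ in each epoch and grow by
$$\nu_{t+1,l}(a)=\nu_{t,l}(a)+\frac{p_{t,l+1}(a)}{\alpha N\,Q_{t,l+1}(a)},\qquad 1\le l<n. \tag{3}$$
Boosting uncovered elements is a classical idea (Clarkson 1995). The point of (3) is that a rung is boosted according to the coverage of *hotter* rungs only. Each boosting step amplifies perturbations by a constant factor, and the drop in temperature absorbs that factor.

**Estimation.** For $0\le m<L$, let $\chi_m$ be the continuous piecewise linear function with knots $z_0,\dots,z_L$ and values $\chi_m(z_j)=\mathbb 1\{j=m\}$, extended as a constant on either side of $[z_0,z_L]$. Round the rewards to independent losses $\ell_t(a)\sim\mathrm{Bernoulli}(1-\tilde r_t(a))$. Draw an independent multiplier $\xi_t=4\max(0,U_t)$, where $U_t$ is uniform on $[-1,1]$. Define
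$$Y_{t,m}(a)=\xi_t\,\mathbb 1\{J_t\ge m,\ I_t\in\psi_t(a)\},\qquad \hat\ell_t(a)=\ell_t(a)\sum_{m=0}^{L-1}\chi_m(g_t(a))\,\frac{Y_{t,m}(a)}{Q_{t,m}(a)}. \tag{4}$$
Only observed rewards are needed. The functions $\chi_m$ prevent an arm with a large gap from being measured through cold, sensitive rungs. The multiplier has mean one, and it lets us couple nearby sampling distributions so that they always give nearby estimates.

---

**Algorithm 1** Ladder

**Input:** $K$, $T$, $\alpha$

1. With probability $1/T$, run the following *probe* in place of Steps 2–3. Draw $(s,a)$ uniformly from $[T]\times[K]$ and play $a$ in rounds $1,\dots,s$. Afterwards, play $a$ if $\ell_s(a)=0$, and a fixed different arm otherwise.
2. Set $X_1\leftarrow0$.
3. **for** $t=1,\dots,T$ **do** (the *main loop*)
   - If $t$ is a power of two, set $N\leftarrow t$ and reset the weights.
   - Draw $(J_t,I_t)$ from (1) and play $I_t$.
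   - Compute (2) and (4), and set $X_{t+1}\leftarrow X_t+\hat\ell_t$.
   - Update the weights by (3).

---

A round needs one scalar root computation and $O(L)$ arithmetic operations per edge of $G_t$. The guarantees are as follows.

**Theorem 1** *Algorithm 1 is monotone. Moreover, for any fixed graphs and any two fixed tables,*
$$\sum_{t,a}\big|q_t(a;\tilde r)-q_t(a;\tilde r')\big|\le\big(12\sqrt{T/\alpha}+2\big)\sum_{t,a}\big|\tilde r_t(a)-\tilde r'_t(a)\big|. \tag{5}$$
*Both statements hold even if some independence numbers exceed $\alpha$.*

**Theorem 2** *Suppose all independence numbers are at most $\alpha$. Then Algorithm 1 satisfies the following, with absolute constants in $O(\cdot)$.*

*(i) Against any adaptive adversary, $\bar{\mathrm R}(T)=O(\Lambda\sqrt{\alpha T})$.*

*(ii) In the corrupted stochastic setting,*
$$\mathbb E\,\mathrm R(T)\le3C+O\left(\min\left\{\Lambda\sqrt{\alpha T},\ \frac{\Lambda^2\alpha\ln T}{\Delta_{\min}}\right\}\right).$$

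**Corollary 1** *There is an individually rational pay-per-click auction that is ex-post truthful in expectation and that, under truthful bids and the assumptions of Theorem 2, satisfies both of its bounds.*

*Proof.* Run Algorithm 1 with rewards equal to bid times click. Raising a bid raises only that advertiser's rewards, so by Theorem 1 its expected clicks do not decrease. Babaioff, Kleinberg, and Slivkins (2015, Theorems 4.1 and 4.5) prove the following. For every such ex-post monotone rule with $K$ single-parameter bidders and every $\epsilon\in(0,1)$, there is an individually rational mechanism that is ex-post truthful in expectation. It calls the rule once, on randomly lowered bids that all equal the submitted ones with probability at least $1-K\epsilon$. Taking $\epsilon=1/(KT)$ adds at most 1 to the regret bounds. □

**Remark 1** Without any incentive constraint, the worst-case regret is already $\Omega(\sqrt{\alpha T})$ for large $T$ (Mannor and Shamir 2011), and a linear term in $C$ is unavoidable (Lykouris, Mirrokni, and Paes Leme 2018). In that regime, the worst-case price of monotonicity is therefore $O(\Lambda)$.

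**Remark 2** Inequality (5) bounds what fraud can do to the advertisers' traffic, with no stochastic assumption. One fake click moves $O(1+\sqrt{T/\alpha})$ expected impressions in total.

**Remark 3** The regret bounds allow an adaptive adversary, whereas truthfulness concerns clicks and graphs that do not react to the auction. The payments inherit the rare, large rebates of the cited reduction. Compared with the bound for Elise, Theorem 2(ii) has no factor $\alpha$ on $C$, but it holds in expectation and uses the smallest gap. Our constants are large, and we make no claim of practical performance.

## Theoretical Analysis

The probe adds at most 1 to the regret bounds. Unless it is mentioned, we analyze the main loop.

### Preliminaries

We regard $\ell_t(a)$ as drawn for all arms. Let $\mathbb E_t$ denote expectation over $(J_t,I_t,\xi_t)$, given the past and the graph, rewards and losses of round $t$. Abbreviate $\chi_{t,m}(a)=\chi_m(g_t(a))$, and put $z_{-1}=0$. The functions $\chi_m$ have these properties:

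- At most two are nonzero at any point, and $\chi_m(g)>0$ with $g\ge0$ implies $z_{m-1}\le g<z_{m+1}$.
- Each $\chi_m$ is $24/(23h_m)$-Lipschitz.
- Their sum is at most 1, equals 1 on $[0,z_{L-1}]$, and is $1/(23z_{L-1})$-Lipschitz.

Since $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^2=8/3$, definition (4) and Jensen's inequality give
$$\mathbb E_t\hat\ell_t(a)=\ell_t(a)\sum_m\chi_{t,m}(a)\Big(1-\frac{\Gamma}{h_mQ_{t,m}(a)}\Big)\le\ell_t(a),\qquad \mathbb E_t\hat\ell_t(a)^2\le\frac83\sum_m\frac{\chi_{t,m}(a)}{Q_{t,m}(a)}. \tag{6}$$

We use the inequality of Freedman (1975) in the following form. Let $D_t$ be adapted with $|D_t|\le b$, and suppose its conditional second moments always sum to at most $v$. Then, with probability at least $1-2e^{-L}$, every partial sum of the conditionally centered $D_t$ has absolute value at most
$$\sqrt{2vL}+\tfrac43bL. \tag{7}$$

The next proposition collects what we need from the update (3). It is proved in Appendix A. At the end of an epoch, $\nu_{t+1}$ denotes the weights before the reset.

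**Proposition 1** *Let $\omega=22/(\Gamma^2L)$. On every trajectory, $g_t\ge0$ and the following hold.*

*(i) For every epoch, arm $a$ and index $0\le m<L$,*
$$\sum_{t\in\text{epoch}}\frac{\mathbb 1\{\chi_{t,m}(a)>0\}}{Q_{t,m}(a)}\le\omega h_m^2 .$$

*(ii) If all independence numbers are at most $\alpha$, then*
$$\sum_a\frac{p_{t,l}(a)}{Q_{t,l}(a)}\le9\alpha L\ \ (l\ge0),\qquad \sum_a\nu_{t,l}(a)\le10L\ \ (l\ge1),\qquad \sum_ap_t(a)g_t(a)^2\le9L^2H^2 .$$

Part (i) controls the variance of *each* arm, and not only an average over arms. Summing it over epochs and over $m$ yields
$$\sum_{t=1}^TV_t(a)\le\frac{22L}{\Gamma^2},\qquad\text{where } V_t(a)=\sum_m\frac{\mathbb 1\{\chi_{t,m}(a)>0\}}{h_m^2\,Q_{t,m}(a)}. \tag{8}$$

### Proof of Theorem 1

The state $(X_t,\nu_t)$ is updated from $(J_t,I_t,\xi_t)$ only through the vector $y_t=\xi_te_{(J_t,I_t)}$, and $\Pr\{I_t=a\}=\mathbb E\,p_t(a)$. It therefore suffices to couple these vectors.

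**Lemma 1** *Let $p,p'$ be positive distributions on rung–arm pairs, with associated vectors $y,y'$. There is a coupling with the following property. For every set $A$ of pairs on which $|\ln(p/p')|\le\rho$, the sums $Y,Y'$ of $y,y'$ over $A$ satisfy*
$$|Y-Y'|\le4\rho\,\big(\mathbb 1\{Y>0\}+\mathbb 1\{Y'>0\}\big).$$

*Proof.* Place disjoint intervals of lengths $\max(p_j,p'_j)$ inside $[0,2]$, one for each pair $j$, and draw a uniform point of $[0,2]$. If it lies at offset $u$ in interval $j$, set $y=4(1-u/p_j)_+e_j$ and $y'=4(1-u/p'_j)_+e_j$. Otherwise set both to zero. Then $y_j>0$ with probability $p_j/2$, in which case it is uniform on $(0,4]$. This is the required law, and the same holds for $y'$. Finally,
$$|y_j-y_j'|\le4\left(1-\frac{\min(p_j,p_j')}{\max(p_j,p_j')}\right)\le4\,|\ln(p_j/p_j')|. \qquad\square$$

Fix the graphs and two binary loss tables that differ only in that $\ell_s(i)=1$ and $\ell'_s(i)=0$. The primed run is thus the one in which arm $i$ is better. Use identical randomness through round $s$, and the coupling of Lemma 1 afterwards. With $W=\hat\ell_s(i)\ge0$, we have $X_{s+1}-X'_{s+1}=We_i$ and $\nu_{s+1}=\nu'_{s+1}$. Let $\sigma$ be the first round $t\in(s,T]$ with
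$$\|X_t-X'_t-We_i\|_\infty>W/4,$$
and let $\sigma=T+1$ if there is none.

**Lemma 2** *For $s<t<\sigma$, we have $p'_t(i)\ge p_t(i)$. Moreover, for all $l$ and $a$,*
$$|g_t(a)-g'_t(a)|\le\frac{11W}4,\qquad \Big|\ln\frac{p_{t,l}(a)}{p'_{t,l}(a)}\Big|\le\frac{3W}{h_l},\qquad \Big|\ln\frac{Q_{t,l}(a)}{Q'_{t,l}(a)}\Big|\le\frac{3W}{h_l}. \tag{9}$$

*Proof.* We maintain by induction that $|\ln(\nu_{t,l}(a)/\nu'_{t,l}(a))|\le W/(4h_l)$. This holds at $t=s+1$ and after every reset. Assume it in round $t$, and put $x_l(a)=X_t(a)-h_l\ln\nu_{t,l}(a)$. Then
$$p_{t,l}(a)=24^{-2l}e^{(\lambda_t-x_l(a))/h_l},\qquad \big|x_l(a)-x'_l(a)-W\mathbb 1\{a=i\}\big|\le W/2. \tag{10}$$
Hence $|x_l(a)-x_l'(a)|\le3W/2$. Both distributions sum to one, so also $|\lambda_t-\lambda'_t|\le3W/2$. This gives the first two bounds in (9). The third follows because $Q_{t,l}$ involves only temperatures at least $h_l$.

The increments in (3) therefore have absolute log-ratio at most $6W/h_{l+1}=W/(4h_l)$. This completes the induction.

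For the first claim, there are two cases. If $\lambda_t-\lambda'_t\le W/2$, then (10) gives $p'_{t,l}(i)\ge p_{t,l}(i)$ for every $l$. Otherwise, it gives $p'_{t,l}(a)\le p_{t,l}(a)$ for every $l$ and every $a\ne i$. In both cases $p'_t(i)\ge p_t(i)$. □

**Lemma 3** $\Pr\{\sigma\le T\}\le2Ke^{-L}$.

*Proof.* Condition on the first $s$ rounds. If $W=0$, the states coincide forever, so assume $W>0$. Fix an arm $a$, a round $s<t<\sigma$ and an index $m$, and drop them from the notation. Put $\rho=3W/h_m$. By (9), $|\chi-\chi'|\le\rho$ and $|\ln(Q/Q')|\le\rho$, and Lemma 1 applies to $Y,Y'$. If $Q\le Q'$, then, since $Y\le4$,
$$\Big|\frac YQ-\frac{Y'}{Q'}\Big|\le\frac{\rho Y}Q+\frac{|Y-Y'|}{Q'}\le8\rho\Big(\frac{\mathbb 1\{Y>0\}}{Q}+\frac{\mathbb 1\{Y'>0\}}{Q'}\Big).$$
The final bound is symmetric, so it also holds if $Q>Q'$.

Let $Z_m=\mathbb 1\{\chi>0,\,Y>0\}/Q$, and define $Z_m'$ likewise. Assume by symmetry that $\chi\ge\chi'$, and write
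$$\frac{\chi Y}Q-\frac{\chi'Y'}{Q'}=(\chi-\chi')\frac YQ+\chi'\Big(\frac YQ-\frac{Y'}{Q'}\Big).$$
This identity, and the same identity with $Y,Y'$ replaced by 1, give
$$\Big|\frac{\chi Y}Q-\frac{\chi'Y'}{Q'}\Big|\le12\rho(Z_m+Z'_m),\qquad \Big|\frac\chi Q-\frac{\chi'}{Q'}\Big|\le2\rho\Big(\frac{\mathbb 1\{\chi>0\}}Q+\frac{\mathbb 1\{\chi'>0\}}{Q'}\Big). \tag{11}$$

Now let $D_t=(\hat\ell_t(a)-\hat\ell'_t(a))\mathbb 1\{t<\sigma\}$ for $t>s$. The two tables agree in round $t$, so
$$|D_t|\le36W\sum_m\frac{Z_m+Z_m'}{h_m}.$$
At most four of the variables $Z_m,Z'_m$ are nonzero. Also $Z_m\le h_m/\Gamma$, and $\mathbb E_tZ_m^2\le\mathbb 1\{\chi>0\}/(2Q)$ because $Y>0$ has probability at most $Q/2$. It follows that
$$|D_t|\le144W/\Gamma,\qquad \mathbb E_tD_t^2\le2592\,W^2\big(V_t(a)+V'_t(a)\big).$$
By (6), the second bound in (11), and the Lipschitz constant of $\sum_m\chi_m$,
$$|\mathbb E_tD_t|\le6\Gamma W\big(V_t(a)+V'_t(a)\big)+24^{1-L}W .$$
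Inequality (8) holds in both runs. Hence, by (7), with probability at least $1-2e^{-L}$ every partial sum of the $D_t$ has absolute value at most
$$(478+192+264)\frac{LW}\Gamma+24^{1-L}TW<\frac W4 .$$
The three constants come from the variance, the range and the drift, respectively. If this holds for all $K$ arms, then $\sigma=T+1$. □

By Lemmas 2 and 3, the main loop satisfies $\mathbb E\,p'_t(i)\ge\mathbb E\,p_t(i)-2Ke^{-L}$ for $t>s$. The probe behaves differently on the two tables only if it draws $(s,i)$. In that case it plays $i$ after round $s$ on the primed table, and not on the other. So for $t>s$, passing to the primed table increases $\Pr\{I_t=i\}$ by at least
$$\frac1{KT^2}-2Ke^{-L}>0 .$$
For $t\le s$ nothing changes.

For a general table, $q_t(i;\tilde r)$ is an average over the independent roundings. It is affine in each entry, and its derivative in $\tilde r_s(i)$ is an average of the differences just considered. This proves monotonicity.

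For (5), note that $h_0\ge\sqrt{\alpha t}$. So (9) gives $\sum_a|p_t(a)-p'_t(a)|\le6W/\sqrt{\alpha t}$ for $t<\sigma$. Since $\mathbb EW\le1$ by (6), these rounds contribute at most $12\sqrt{T/\alpha}$. The event $\sigma\le T$ and the probe each contribute at most 1. This proves (5) for neighboring binary tables. The general case follows by averaging as above, changing one entry at a time. Proposition 1(ii) was not used. □

### Proof of Theorem 2

Part (i) follows from the next lemma with $t_0=T$.

**Lemma 4** *For every fixed $t_0\le T$ and every arm $b$,*
$$\mathbb E\sum_{t\le t_0}\big(\ell_t(I_t)-\ell_t(b)\big)=O(\Lambda\sqrt{\alpha t_0}).$$

*Proof.* Fix an epoch, truncated at $t_0$, with rounds $N,\dots,t_1$. Define
$$\Phi(X,\nu)=\max_\lambda\Big\{\lambda-\sum_{l,a}24^{-2l}h_l\,\nu_l(a)\,e^{(\lambda-X(a))/h_l}\Big\}.$$
The maximizer is the normalizer in (1). It is at most $\min_aX(a)$, because $\nu_0\equiv1$. Evaluating at $\lambda=\min X-H$ and using Proposition 1(ii), we get
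$$\min X-O(LH)\le\Phi(X,\nu)\le\min X. \tag{12}$$

Evaluating at $\lambda_t$ and using $1-e^{-u}\ge u-u^2/2$ for $u\ge0$ gives
$$\Phi(X_{t+1},\nu_t)\ge\Phi(X_t,\nu_t)+\langle p_t,\hat\ell_t\rangle-\sum_{l,a}\frac{p_{t,l}(a)\hat\ell_t(a)^2}{2h_l}.$$
At the maximizer for $(X_{t+1},\nu_t)$, all the exponentials are at most 1. Therefore
$$\Phi(X_{t+1},\nu_{t+1})\ge\Phi(X_{t+1},\nu_t)-\sum_{l\ge1}\sum_a24^{-l}H\big(\nu_{t+1,l}(a)-\nu_{t,l}(a)\big).$$
The last terms total $O(LH)$ over the epoch.

Sum these inequalities over the epoch and apply (12) and (6):
$$\mathbb E\sum_{t=N}^{t_1}\langle p_t,\ell_t\rangle\le\mathbb E\big[\min X_{t_1+1}-\min X_N+A_1+A_2\big]+O(LH), \tag{13}$$
where
$$A_1=\sum_{t,a}p_t(a)\mathbb 1\{g_t(a)>z_{L-1}\},\qquad A_2=\sum_{l,m}\Big(\frac\Gamma{h_m}+\frac4{3h_l}\Big)S_{l,m},\qquad S_{l,m}=\sum_{t,a}\frac{p_{t,l}(a)\chi_{t,m}(a)}{Q_{t,m}(a)}.$$
Markov's inequality and Proposition 1(ii) give $A_1\le9TL^2\,24^{2-2L}=O(1)$. For $A_2$, note that $\Gamma L\omega\le1$, and consider three cases.

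(1) $l\ge1$. The weights increase during the epoch, so we bound them by their final values. Both parts of Proposition 1 then give
$$S_{l,m}\le10L\cdot24^{-2l}\,\omega h_m^2\,e^{-z_{m-1}/z_l}.$$
We have $h_m\le z_m$, and $\sum_mz_m^je^{-z_{m-1}/z_l}=O(z_l^j)$ for $j=1,2$. These terms therefore contribute $O(\Gamma L\omega)\sum_l24^{-2l}z_l=O(H)$.

(2) $l=m=0$. Here $S_{0,0}\le9\alpha LN$, and the coefficient is at most $2\Gamma/h_0$. The contribution is $O(\sqrt{\alpha N})$.

(3) $l=0$ and $m\ge1$. If $\chi_{t,m}(a)>0$, then $p_{t,0}(a)\le e^{-24^{m-1}L}$. Hence $S_{0,m}\le Ke^{-24^{m-1}L}\omega z_m^2$. The coefficient is at most $2\Gamma L/H$, so the contribution is at most $2H\sum_{m\ge1}24^{2m}Ke^{-24^{m-1}L}=O(H)$.

Finally, sum (13) over the epochs. The minima telescope, and $\mathbb E\min X_{t_0+1}\le\mathbb E\sum_{t\le t_0}\ell_t(b)$ by (6). The terms $O(LH)$ form a geometric series with sum $O(\Lambda\sqrt{\alpha t_0})$. □

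We turn to part (ii), where we may assume $C\le T$. The arm $I_t$ is independent of $r_t$ given the past. So Lemma 4, with $b$ an optimal arm, implies
$$\mathbb E\sum_{t\le t_0}\Delta(I_t)\le2C+O(\Lambda\sqrt{\alpha t_0}). \tag{14}$$
Taking $t_0=T$ gives the first term of the minimum. For the second, we show that $g_t$ tracks the true gaps. Let $H_t$ be the value of $H$ in round $t$, and set $E_t=C+3LH_t$.

**Lemma 5** *With probability at least $1-4KTe^{-L}$, for all $t\le T$ and all arms $a$,*
$$\tfrac12(t-1)\Delta(a)-5E_t\ \le\ g_t(a)\ \le\ x_t(a):=2(t-1)\Delta(a)+6E_t .$$

*Proof.* Fix $t$ and $a$, and write $x=x_t(a)$. This number is deterministic, and $x\le26LTH_1\le24^{L-1}H_1$.

Consider a round $u<t$ with $g_u(a)\le x$. Then $\sum_m\chi_{u,m}(a)=1$, and every $m$ with $\chi_{u,m}(a)>0$ has $h_m\le24x$. By (4) and (6),
$$\hat\ell_u(a)\le\frac{96x}\Gamma,\qquad \mathbb E_u\hat\ell_u(a)^2\le1536\,x^2V_u(a),\qquad |\mathbb E_u\hat\ell_u(a)-\ell_u(a)|\le24\,x\,\Gamma V_u(a).$$
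By (7) and (8), with probability at least $1-2e^{-L}$,
$$\Big|\sum_{u<t}\big(\hat\ell_u(a)-\ell_u(a)\big)\mathbb 1\{g_u(a)\le x\}\Big|\le(128+260+528)\frac{Lx}\Gamma\le\frac x4. \tag{15}$$

Next, the variables $\ell_u(a)-1+\tilde r_u(a)+\mu(a)-r_u(a)$ are martingale differences bounded by 2. Since $\sqrt{8tL}+3L\le3LH_t$, inequality (7) and the corruption budget give, with probability at least $1-2e^{-L}$,
$$\Big|\sum_{u<t}\big(\ell_u(a)-1+\mu(a)\big)\Big|\le E_t. \tag{16}$$

Assume (15) and (16) for all $t$ and $a$, and argue by induction on $t$. The numbers $x_t(a)$ are nondecreasing in $t$, so by the induction hypothesis all the indicators in (15) equal one. Hence $\bar X(a)=X_t(a)-(t-1)(1-\max_b\mu(b))$ satisfies
$$\tfrac12(t-1)\Delta(a)-\tfrac52E_t\le\bar X(a)\le\tfrac32(t-1)\Delta(a)+\tfrac52E_t .$$
In particular, $|\min\bar X|\le\frac52E_t$. Proposition 1 gives $0\le\min g_t\le3LH_t\le E_t$. Both claimed bounds now follow from $g_t(a)=\bar X(a)-\min\bar X+\min g_t$. □

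Since $E_t\le C+O(\Lambda\sqrt{\alpha t})$, there is a positive integer
$$t_0=O\big(C/\Delta_{\min}+\Lambda^2\alpha/\Delta_{\min}^2\big)$$
such that $(t-1)\Delta_{\min}\ge20E_t$ for all $t>t_0$. By (14), the first $\min(t_0,T)$ rounds cost at most
$$2C+O\Big(\Lambda\sqrt{\alpha C/\Delta_{\min}}+\Lambda^2\alpha/\Delta_{\min}\Big)\le3C+O\big(\Lambda^2\alpha/\Delta_{\min}\big).$$

For $t>t_0$, on the event of Lemma 5, every arm has $g_t(a)\ge(t-1)\Delta(a)/4$. Therefore
$$\sum_ap_t(a)\Delta(a)\le\frac{16}{(t-1)^2\Delta_{\min}}\sum_ap_t(a)g_t(a)^2\le\frac{144L^2H_t^2}{(t-1)^2\Delta_{\min}}=O\Big(\frac{\Lambda^2\alpha}{t\,\Delta_{\min}}\Big).$$
These terms sum to $O(\Lambda^2\alpha\ln T/\Delta_{\min})$. The failure event contributes at most $4KT^2e^{-L}\le1$. □

## Conclusion and Future Work

For feedback graphs with self-loops that are revealed to the learner, an exactly monotone algorithm can retain the dependence on the independence number up to a subpolynomial factor. One algorithm does so for stochastic, corrupted and adversarial rewards, and it yields a pay-per-click auction that is ex-post truthful in expectation.

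We do not know whether the factor $e^{O(\sqrt{\ln(K/\alpha)})}$ is necessary. It arises because $d$ boosting steps leave a covering loss of $(K/\alpha)^{1/d}$ while costing $e^{O(d)}$ in temperature. It would also be useful to dispense with the knowledge of $\alpha$ and with the rebates in the payments.

## A Proof of Proposition 1

Since $e^{-g_t(a)/h_0}=p_{t,0}(a)\le1$, we have $g_t\ge0$. We first show that an arm that stayed poorly observed would acquire an impossibly large weight.

**Lemma 6** *Part (i) of Proposition 1 holds.*

*Proof.* Fix the epoch, $a$ and $m$. Because of the self-loops, $p_{t,l}(a)\le Q_{t,l}(a)$. Each increment in (3) is thus at most $1/(\alpha N)$, and so
$$\nu_{t,l}(a)\le\frac1K+\frac1\alpha\le\frac2\alpha\qquad(l\ge1). \tag{17}$$

Let $u_t=\mathbb 1\{\chi_{t,m}(a)>0\}/Q_{t,m}(a)$, so that $u_t\le h_m/\Gamma$. Let $B=e\,\alpha N\,24^{2(m+d+1)}$. Consider a rung $l$ with $m+1\le l\le m+d$, and note that $l<n$. If $u_t>0$, then $g_t(a)<z_{m+1}\le h_{l+1}$. Also $Q_{t,l+1}(a)\le Q_{t,m}(a)$. Hence (1) and (3) give
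$$\nu_{t+1,l}(a)\ge\nu_{t,l}(a)+\frac{u_t}B\,\nu_{t,l+1}(a). \tag{18}$$

Suppose that $\sum_tu_t\ge d(e^dB+h_m/\Gamma)$. Then we can cut from the epoch $d$ consecutive intervals, on each of which the $u_t$ sum to at least $e^dB$. The weights never decrease, and they start at $1/K$. By (18) and induction on $j$, after the $j$-th interval the weight of $a$ on rung $m+d+1-j$ is at least $e^{jd}/K$. For $j=d$ this exceeds $2/\alpha$ by the choice of $d$, contradicting (17). Therefore
$$\sum_tu_t\le de^dB+dh_m/\Gamma .$$

For all integers $d\ge1$ we have $576e\cdot d\,(576/e^7)^d\le865$. Moreover, $h_m\ge24^m\Gamma Le^{4d}\sqrt{\alpha N}$. Using $L\ge42$, we obtain
$$de^dB\le865\,e^{8d}\alpha N\,24^{2m}\le\frac{865\,h_m^2}{\Gamma^2L^2}\le\frac{21\,h_m^2}{\Gamma^2L},\qquad \frac{dh_m}\Gamma\le\frac{h_m^2}{\Gamma^2L}.$$
Adding the two bounds finishes the proof. □

The next lemma is a version of a standard inequality (Kocák et al. 2014; Alon et al. 2017). We include a proof for completeness.

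**Lemma 7** *Consider a feedback graph with in-neighborhoods $\psi$ and independence number at most $\alpha$. For positive weights $v$ of total mass at most 1 and any $\gamma>0$,*
$$\sum_a\frac{v(a)}{\gamma+v(\psi(a))}\le2\alpha\ln(1+1/\gamma).$$

*Proof.* Let $A=A_x=\{a:v(\psi(a))\le x\}$. For $a\in A$, let $\phi(a)$ consist of $a$ and its neighbors in $A$, ignoring directions. Give each $a\in A$ an independent exponential clock of rate $v(a)$. The vertices that ring first within their own neighborhood form an independent set, so $\sum_{a\in A}v(a)/v(\phi(a))\le\alpha$. By Cauchy–Schwarz,
$$v(A)^2\le\alpha\sum_{a\in A}v(a)v(\phi(a))\le2\alpha\sum_{a\in A}v(a)v(\psi(a))\le2\alpha x\,v(A).$$
Thus $v(A_x)\le2\alpha\min(x,1)$. The sum in the lemma equals $\int_0^\infty v(A_x)(x+\gamma)^{-2}\,dx$, which is at most $2\alpha\ln(1+1/\gamma)$. □

**Lemma 8** *Part (ii) of Proposition 1 holds.*

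*Proof.* We have $h_l/\Gamma\le24^nL^2e^{4d}\sqrt{KT}$, with $n\le1.1L$ and $d\le L/10$. Hence $\ln(1+h_l/\Gamma)\le4.5L$. Lemma 7 with $v=p_{t,l}$ and $\gamma=\Gamma/h_l$ gives the first bound.

By (3), the total weight on a rung $l\ge1$ then grows by at most $9L/N$ per round. It starts at 1, so it never exceeds $10L$.

For the last bound, use $g^2e^{-g/h}\le4h^2/e^2$. Each rung $l\ge1$ contributes at most $40e^{-2}LH^2$, so these rungs together contribute at most $6L^2H^2$. On rung 0, the arms with $g_t(a)\le H$ contribute at most $H^2$. The others contribute at most $KH^2e^{-L}\le H^2$, because $g^2e^{-g/h_0}$ is decreasing for $g\ge H$. □

Proposition 1 follows from Lemmas 6 and 8.
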